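\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Convergence of Epanechnikov Mean Shift from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epanechnikov Mean Shift looks for a mode of a kernel density estimate by repeatedly moving a ball to the mean of the data inside it. Huang, Fu and Sidiropoulos showed that, with an extra rule for data on the boundary of the ball, the method stops at a local maximum after finitely many iterations. We derive their theorem from a single one-line inequality, which says that moving to the mean raises the density. Applied at the iterates, the inequality shows that the algorithm is well defined and terminates. Applied at the points near the output, all of which are sent to the output in one step, it shows that the output is a strict local maximum. The proof uses no derivatives, no optimality conditions and no lower bound on the step length.
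\end{abstract}

\section{Introduction}

Mean Shift~\cite{FH75,Cheng95,CM02} clusters a data set by letting each point climb an estimated density and grouping the points that arrive at the same mode. This presupposes that the climb ends, and that it ends at a mode. For the Epanechnikov kernel, whose density estimate has kinks, the plain iteration can fail the second requirement. Huang, Fu and Sidiropoulos~\cite{HFS18} added a step that escapes from the kinks, and proved that the resulting algorithm meets both requirements.

Their proof has two separate parts. For optimality, they characterize the modes by computing gradients, Hessians and directional derivatives. For termination, they introduce a surrogate function for each of the two kinds of step, calculate the progress made by each, and compare a telescoping sum with a smallest possible step length. Termination of the plain iteration can also be proved by counting subset means~\cite{CM99,CM02,RB20}, but counting does not show that the final point is a mode. Later accounts~\cite{RB20,YT23} cite the theorem of~\cite{HFS18}, and we know of no other proof of its full statement.

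The contribution of this paper is to remove the need for a separate analysis of optimality. Every point near the output sees the same data as the output does, so one Mean Shift step takes it exactly to the output. Since steps go strictly uphill, \emph{the output is higher than all of its neighbors}. The inequality behind termination therefore proves optimality as well. We state it in a form that covers both kinds of step, and the whole proof consists of Lemma~\ref{lemma:ascent} and the two paragraphs under Theorem~\ref{thm:main}.

\subsection{Illustrative Example}

Take the data $-1,0,1$ on the real line and a window of radius $1$ centered at $0$. The mean of the data in the window is $0$, whether the window is open or closed, so the plain iteration does not move. However, on $[-1,1]$ the density estimate is proportional to $1+2|y|(1-|y|)$, which has a local \emph{minimum} at $0$.

The rule of~\cite{HFS18} admits one of the two boundary points, say $1$, and moves to $1/2$, where the algorithm stops. We can see that $1/2$ is a mode without looking at the formula for the density. A window centered at any $y\in(0,1)$ contains exactly the data points $0$ and $1$, so the uphill step from any such $y\neq1/2$ lands on $1/2$. The general proof is no different.

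\section{Background: KDE and Mean Shift}

\subsection{Kernel Density Estimation}

Fix data $\x_1,\dots,\x_M\in\R^d$, with repetitions allowed, and a bandwidth $w>0$. The Epanechnikov kernel density estimate (KDE) is a positive multiple of
\[
h(\z)=\sum_{i=1}^M\bigl[w^2-\|\z-\x_i\|^2\bigr]_+ ,
\qquad [a]_+=\max(a,0).
\]
The results of~\cite{HFS18} are phrased in terms of the loss
\[
f(\z)=\sum_{i=1}^M\min\bigl(\|\z-\x_i\|^2,w^2\bigr)=Mw^2-h(\z),
\]
whose local minima are the local maxima of $h$.

\subsection{Mean Shift}

The data inside the window at $\z$, and the data on its boundary, are indexed by
\[
\cI(\z)=\{i:\|\z-\x_i\|<w\},\qquad \cJ(\z)=\{j:\|\z-\x_j\|=w\}.
\]
For a non-empty index set $\cS$, write $\bmu_{\cS}=|\cS|^{-1}\sum_{i\in\cS}\x_i$. The plain Mean Shift iteration is $\z\leftarrow\bmu_{\cI(\z)}$. Our proof draws on the following known ideas.
\begin{enumerate}
\item A step maximizes a lower bound on the density that is tight at the current point. This view is due to Fashing and Tomasi~\cite{FT05} and is also used in~\cite{HFS18}. Lemma~\ref{lemma:ascent} is a strict form of this ascent property that allows any choice of boundary points.
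\item A finite data set has finitely many subset means. This is the usual reason why $K$-means terminates~\cite{SI84}, and Comaniciu and Meer~\cite{CM02} invoke it for Mean Shift. Razakarivony and Barrau~\cite{RB20} combine it with an analysis of points entering and leaving the window, and obtain termination of the plain iteration for general distances. As the example shows, that iteration need not end at a mode.
\item The Mean Shift step for this kernel is a Newton step on a quadratic piece of the density~\cite{FT05}, as is the $K$-means step on its objective~\cite{BB95}. It is also a familiar Lyapunov-type principle that an attracting fixed point of an ascent method is a local maximum. We use the one-step case of this principle, which we have not seen used to prove the theorem of~\cite{HFS18}.
\end{enumerate}
These references are for credit only; no result from them is assumed below.

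\section{Function Analysis}

Recall that the mean is the unique minimizer of the sum of squared distances. Indeed, since $\sum_{i\in\cS}(\bmu_{\cS}-\x_i)=\boldsymbol{0}$, expanding the squares gives
\begin{equation}\label{eq:mean}
\sum_{i\in\cS}\|\z-\x_i\|^2=\sum_{i\in\cS}\|\bmu_{\cS}-\x_i\|^2+|\cS|\,\|\z-\bmu_{\cS}\|^2 .
\end{equation}

\begin{lemma}\label{lemma:ascent}
Let $\z\in\R^d$, and let $\cS$ be non-empty with $\cI(\z)\subseteq\cS\subseteq\cI(\z)\cup\cJ(\z)$. If $\bmu_{\cS}\neq\z$, then $h(\z)<h(\bmu_{\cS})$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:chain}
h(\z)=\sum_{i\in\cS}\bigl(w^2-\|\z-\x_i\|^2\bigr)
<\sum_{i\in\cS}\bigl(w^2-\|\bmu_{\cS}-\x_i\|^2\bigr)\le h(\bmu_{\cS}).
\end{equation}
The equality holds because $\cS$ contains every index with $w^2-\|\z-\x_i\|^2$ positive and none with it negative. The strict inequality follows from~\eqref{eq:mean}, and the last inequality from $[a]_+\ge a$ and $[a]_+\ge0$.
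\end{proof}

\section{Convergence of Epanechnikov Mean Shift}

Algorithm~\ref{alg:ms} is Algorithm~2 of~\cite{HFS18} in our notation. An iteration is one pass through the loop.

\begin{algorithm}[ht]
\caption{Epanechnikov Mean Shift with the boundary rule of~\cite{HFS18}}
\label{alg:ms}
\begin{algorithmic}[1]
\REQUIRE $\x_1,\dots,\x_M$, bandwidth $w>0$, starting index $n$
\STATE $\z\leftarrow\x_n$
\LOOP
\IF{$\bmu_{\cI(\z)}\neq\z$}
\STATE $\z\leftarrow\bmu_{\cI(\z)}$ \label{line:plain}
\ELSIF{$\cJ(\z)\neq\emptyset$}
\STATE choose any $j\in\cJ(\z)$ and set $\z\leftarrow\bmu_{\cI(\z)\cup\{j\}}$ \label{line:boundary}
\ELSE
\RETURN $\z$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem~1]{HFS18}}]\label{thm:main}
For every input and all choices of $j$, Algorithm~\ref{alg:ms} is well defined and terminates within $2^M-1$ iterations. Its output is a strict local maximum of $h$, that is, a strict local minimum of $f$.
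\end{theorem}
\begin{proof}
\emph{Termination.} Suppose an iteration begins with $h(\z)>0$, as the first one does since $h(\x_n)\ge w^2$. Then $\cI(\z)\neq\emptyset$, so the iteration is well defined. Unless it returns, it replaces $\z$ by $\bmu_{\cS}$ for a set $\cS$ as in Lemma~\ref{lemma:ascent}. Moreover $\bmu_{\cS}\neq\z$: in line~\ref{line:plain} this has just been tested, and in line~\ref{line:boundary} we have $\bmu_{\cI(\z)}=\z$, so $\bmu_{\cS}-\z=(\x_j-\z)/|\cS|\neq\boldsymbol{0}$. Hence $h$ strictly increases, and in particular stays positive. The iterations thus begin at distinct points, each of which, including $\x_n$, is the mean of one of the $2^M-1$ non-empty index sets.

\emph{Optimality.} The output $\z_\star$ satisfies $\bmu_{\cI(\z_\star)}=\z_\star$, and none of the distances $\|\z_\star-\x_i\|$ equals $w$. So every $\y\neq\z_\star$ close enough to $\z_\star$ has $\cI(\y)=\cI(\z_\star)$, and hence $\bmu_{\cI(\y)}=\z_\star$. Lemma~\ref{lemma:ascent}, applied at $\y$ with $\cS=\cI(\y)$, gives $h(\y)<h(\z_\star)$.
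\end{proof}

We add two remarks on the relation to~\cite{HFS18}, neither of which is needed for the theorem.

First, the directional derivatives in~\cite{HFS18} serve to prove a converse: every local maximum with $h>0$ passes the stopping test. This too can be read from~\eqref{eq:chain}. If $h(\z)>0$ and $\z$ fails the test, an iteration moves it to some $\bmu_{\cS}\neq\z$. By~\eqref{eq:mean}, the chain~\eqref{eq:chain} remains true when $\bmu_{\cS}$ is replaced by $\z+\alpha(\bmu_{\cS}-\z)$ for any $0<\alpha\le1$. So $\z$ is not a local maximum.

Second, the iteration bound in the arXiv version of~\cite{HFS18} divides by a constant $\lambda$, the least squared distance between the means of two different index sets cut out by windows. As defined there, $\lambda$ can be zero. For the data $(-4,0)$, $(0,0)$, $(4,0)$ and $w=5$, the window at $(0,4)$ contains only the middle point, the window at the origin contains all three, and the two means coincide. This is easily repaired by comparing only distinct subset means. The proof above needs no such constant, and its bound depends on $M$ alone.

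\section{Conclusion}

We have reproved the convergence theorem of Huang, Fu and Sidiropoulos, for their algorithm and with no assumption on the data, from the fact that the mean minimizes the sum of squared distances. The resulting ascent inequality is used twice: along the run, to show that no point is visited again, and around the output, to show that it is a mode.

\end{document}
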